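# A Short Proof of the Expansion of the Modified Likelihood Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Reid showed that in linear exponential and location-scale families the modified likelihood root $r^\star$ is a shifted and rescaled likelihood root $r$, with error $O_p(n^{-3/2})$. We give a short proof that involves no reversion of series. One division identity yields the expansions of the nuisance parameter and information adjustments in both families, their extension to every order, and the expansion of $r$ in powers of $q$. We also correct one sign in the original statement, and show that control of the remainder requires its derivative bounds to hold at more than a single point.

## 1. Introduction

A $p$-value computed from the normal approximation to the likelihood root typically has error $O(n^{-1/2})$. In regular continuous models the modified likelihood root of Barndorff-Nielsen (1986) lowers this to $O(n^{-3/2})$. The modification is a logarithm divided by a quantity that vanishes at the maximum likelihood estimate, so its effect is hard to read from its definition.

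Let $l(\theta)$ be the log-likelihood from $n$ independent observations, where $\theta=(\psi,\lambda)$ has fixed dimension and $\psi$ is scalar. Write $\theta_0=(\psi_0,\lambda_0)$ for the true value, $\hat\theta$ for the maximizer of $l$, and $\hat\theta_\psi=(\psi,\hat\lambda_\psi)$ for the maximizer with $\psi$ held fixed. With $l_{\rm p}(\psi)=l(\hat\theta_\psi)$, the two roots are
$$
r=\operatorname{sign}(\hat\psi-\psi_0)\big[2\{l_{\rm p}(\hat\psi)-l_{\rm p}(\psi_0)\}\big]^{1/2},
\qquad r^\star=r+\frac1r\log\frac qr ,
$$
where $q$ is given in §2.

Cakmak et al. (1998) identified the modification as a location and scale correction when there is no nuisance parameter; see also Davison and Reid (2022, §4.1). Tang and Reid (2022) extended this to two families with nuisance parameters, with explicit coefficients. Theirs is the only proof of that result known to us. It expands $r$ in the Wald statistic, reverts the series by repeated substitution, and inserts the result into each adjustment. The orders of the coefficients come from a separate induction with Faà di Bruno's formula and Bell polynomials, written out for scalar $\lambda$.

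We avoid both the reversion and the combinatorial induction. Each adjustment has the form $H/r$, where $H$ vanishes at $\hat\psi$, and we carry out this division exactly. The quotient is a function of the same kind as $H$, smaller by a factor $n^{-1/2}$, so the step can be repeated. The orders follow, for vector $\lambda$, from the closure of a set of polynomials under differentiation.

The devices are classical. An expansion in powers of another function is a Bürmann series (Whittaker and Watson, 1927, §7.3). Removing a zero by an integral formula is Hadamard's lemma, as used in the proof of the Morse lemma (Milnor, 1963, §2). Repeated subtraction and division is familiar from uniform asymptotics of integrals (Bleistein, 1966). No result from these sources is assumed below.

The setting is described in §2 and the main theorems are proved in §3. In §4 we expand $r$ in $q$. The examples in §5 concern the sign and the assumptions, and are not part of the proof. The order calculation is in §6.

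### 1.1 Notation

Subscripts on $l$ indicate partial derivatives, and subscripts on the observed information $j=-l_{\theta\theta}$ indicate blocks. Put $j_{\rm p}=-l_{\rm p}''$, $\hat\jmath_{\rm p}=j_{\rm p}(\hat\psi)$ and $g(\psi)=\log|j_{\lambda\lambda}(\hat\theta_\psi)|$. The coefficients will be expressed through
$$
\kappa_k=l_{\rm p}^{(k)}(\hat\psi)/\hat\jmath_{\rm p}^{\,k/2},\qquad \gamma_k=g^{(k)}(\hat\psi).
$$
The Wald statistic, the score statistic and the determinant ratio are
$$
t=(\hat\psi-\psi_0)\hat\jmath_{\rm p}^{\,1/2},\qquad
s=l_{\rm p}'(\psi_0)/\hat\jmath_{\rm p}^{\,1/2},\qquad
\rho=\{|j_{\lambda\lambda}(\hat\theta)|/|j_{\lambda\lambda}(\hat\theta_{\psi_0})|\}^{1/2}.
$$
We work on events whose probability tends to one. Quotients are defined by continuity where their denominators vanish.

## 2. Background and Assumptions

As is implicit in the notation, $\hat\lambda_\psi$ is a differentiable solution of $l_\lambda=0$ on an open interval containing $\psi_0$ and $\hat\psi$, and $l$ is smooth near the arc
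$$
\Gamma=\{\hat\theta_\psi:\psi\text{ between }\psi_0\text{ and }\hat\psi\}.
$$

**Assumption 1.** Each partial derivative of $l$ of order at least two is $O_p(n)$, uniformly on $\Gamma$.

**Assumption 2.** $\hat\theta-\theta_0=O_p(n^{-1/2})$.

**Assumption 3.** The matrix $j(\hat\theta)/n$ is positive definite, and both it and its inverse are $O_p(1)$.

These are the conditions of Tang and Reid (2022), with two differences. They also impose Assumption 3 at $\hat\theta_{\psi_0}$, which we do not need. They state Assumption 1 only at $\hat\theta$, and describe their expansions as formal. Our proof gives the formal expansions under that pointwise condition (Remark 2). To bound the actual remainder, their Taylor expansions and ours both need control away from $\hat\theta$. The example in §5.2 shows that the bound can fail without it.

Following Pierce and Peters (1992), we split the modification into nuisance parameter and information adjustments, $r^\star=r+r_{np}+r_{inf}$. The forms of $q$ below are those used by Tang and Reid (2022, §2); see also Brazzale, Davison and Reid (2007, Chapter 8).

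### 2.1 Linear Exponential Family

When $\psi$ is a component of the canonical parameter $\theta$ of a full exponential family, $q=t\rho$ and
$$
r_{np}=\frac1r\log\rho,\qquad r_{inf}=\frac1r\log\frac tr. \tag{1}
$$

### 2.2 Location-Scale Family

When $y_i=x_i^\top\beta+\sigma\epsilon_i$, the errors are independent with a known continuous density, and $\psi$ is a component of $\beta$, we have $q=s/\rho$ and
$$
r_{np}=-\frac1r\log\rho,\qquad r_{inf}=\frac1r\log\frac sr. \tag{2}
$$

## 3. Expansions of $r_{inf}$ and $r_{np}$

Parametrize $\Gamma$ by $\psi_u=\hat\psi-u\hat\jmath_{\rm p}^{-1/2}$, where $u$ ranges over the closed interval $I$ between $0$ and $t$. Call a smooth random function $H$ *regular* if
$$
\sup_{u\in I}|H^{(k)}(u)|=O_p(n^{-k/2})\qquad\text{for every }k\ge0 .
$$
The assumptions enter only through Lemma 6.1, which shows that $t=O_p(1)$ and that the functions
$$
w(u)=j_{\rm p}(\psi_u)/\hat\jmath_{\rm p},\qquad L(u)=\tfrac12\{g(\hat\psi)-g(\psi_u)\} \tag{3}
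$$
are regular.

By the rules of differentiation, regularity is preserved by sums, products, and averages $\int_0^1H(vu)\pi(v)\,dv$ with $\pi$ a fixed polynomial. A regular $H$ satisfies $H-H(0)=O_p(n^{-1/2})$ uniformly on $I$. Hence, by the chain rule, $\phi(H)$ is regular whenever $H(0)$ is a constant near which $\phi$ is smooth.

**Lemma 3.1.** *Let $H$ and $G$ be regular with $G(0)=1$, and put $z=uG(u)$. For every $m\ge1$, uniformly on $I$,*
$$
\frac{H(u)-H(0)}{z}=\sum_{k=1}^m c_kz^{k-1}+O_p(n^{-(m+1)/2}).
$$
*Here $c_k=O_p(n^{-k/2})$ is linear in $H$, and is a polynomial in the derivatives of $H$ and $G$ at $0$. In particular,*
$$
c_1=H'(0),\qquad c_2=\tfrac12H''(0)-G'(0)H'(0). \tag{4}
$$

*Proof.* Define
$$
TH(u)=\frac1{G(u)}\int_0^1H'(vu)\,dv,\qquad\text{so that}\qquad H=H(0)+z\,TH .
$$
Put $c_k=(T^kH)(0)$. Applying this identity to $TH,\dots,T^mH$ gives
$$
TH=c_1+c_2z+\dots+c_mz^{m-1}+z^m\,T^{m+1}H. \tag{5}
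$$
Since $n^{1/2}H'$ is regular, so is $n^{1/2}TH$, and therefore so is every $n^{k/2}T^kH$. As $z=O_p(1)$, this bounds the coefficients and the remainder. Each derivative of $TH$ at $0$ is a polynomial in those of $H$ and $G$, and evaluating $TH$ and $(TH)'$ at $0$ gives (4). ∎

**Theorem 3.2.** *Under Assumptions 1–3,*
$$
r_{np}=\pm\left[\frac{\gamma_1}{2\hat\jmath_{\rm p}^{\,1/2}}-\left\{\frac{\kappa_3\gamma_1}{12\hat\jmath_{\rm p}^{\,1/2}}+\frac{\gamma_2}{4\hat\jmath_{\rm p}}\right\}r\right]+O_p(n^{-3/2}),
$$
*with the upper sign in the linear exponential family and the lower sign in the location-scale family.*

The $\gamma_2$ term has the opposite sign in Theorem 3.2 of Tang and Reid (2022). The sign above agrees with equation (18) in their proof and with the exact calculation in §5.1.

**Theorem 3.3.** *Under Assumptions 1–3, the linear exponential family has*
$$
r_{inf}=-\tfrac16\kappa_3+\left\{\tfrac1{24}\kappa_4+\tfrac4{72}\kappa_3^2\right\}r+O_p(n^{-3/2}),
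$$
*and the location-scale family has*
$$
r_{inf}=\tfrac13\kappa_3-\left\{\tfrac3{24}\kappa_4+\tfrac{11}{72}\kappa_3^2\right\}r+O_p(n^{-3/2}).
$$

*Proof of Theorems 3.2 and 3.3.* Since $l_{\rm p}'(\hat\psi)=0$, integrating $l_{\rm p}''=-j_{\rm p}$ once and twice gives exactly $s=tS(t)$ and $r=tR(t)$, where
$$
S(u)=\int_0^1w(vu)\,dv,\qquad R(u)=\left\{2\int_0^1(1-v)\,w(vu)\,dv\right\}^{1/2}. \tag{6}
$$
Both functions are regular and equal $1$ at $0$. The three logarithms in (1) and (2) are
$$
\log\rho=L(t),\qquad \log(t/r)=-\log R(t),\qquad \log(s/r)=\log S(t)-\log R(t). \tag{7}
$$
So Lemma 3.1, with $G=R$, $u=t$ and $m=2$, applies to every adjustment.

It remains to evaluate (4). The Taylor series $w=1+\kappa_3u-\frac12\kappa_4u^2+\cdots$ gives
$$
S=1+\tfrac12\kappa_3u-\tfrac16\kappa_4u^2+\cdots,\qquad R^2=1+\tfrac13\kappa_3u-\tfrac1{12}\kappa_4u^2+\cdots .
$$
Thus $G'(0)=\kappa_3/6$. From (3) and $\log(1+x)=x-x^2/2+\cdots$ we obtain:

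| $H$ | $c_1=H'(0)$ | $\frac12H''(0)$ | $c_2=\frac12H''(0)-\frac16\kappa_3c_1$ |
|---|---|---|---|
| $L$ | $\dfrac{\gamma_1}{2\hat\jmath_{\rm p}^{1/2}}$ | $-\dfrac{\gamma_2}{4\hat\jmath_{\rm p}}$ | $-\dfrac{\gamma_2}{4\hat\jmath_{\rm p}}-\dfrac{\kappa_3\gamma_1}{12\hat\jmath_{\rm p}^{1/2}}$ |
| $\log R$ | $\frac16\kappa_3$ | $-\frac1{24}\kappa_4-\frac1{36}\kappa_3^2$ | $-\frac1{24}\kappa_4-\frac4{72}\kappa_3^2$ |
| $\log S$ | $\frac12\kappa_3$ | $-\frac16\kappa_4-\frac18\kappa_3^2$ | $-\frac4{24}\kappa_4-\frac{15}{72}\kappa_3^2$ |

By (7), the first row is Theorem 3.2. The negative of the second row, and the third row minus the second, are the two parts of Theorem 3.3. ∎

**Remark 1.** Adding the adjustments gives $r^\star=a+(1+b)r+O_p(n^{-3/2})$, with $a=O_p(n^{-1/2})$ and $b=O_p(n^{-1})$. Set $\tilde A=-n^{1/2}a/(1+b)$ and $\tilde B=-nb/(1+b)$, both $O_p(1)$. In either family we obtain the location and scale form
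$$
r^\star=\frac{r-\tilde A/n^{1/2}}{1+\tilde B/n}+O_p(n^{-3/2}).
$$

**Corollary 1.** *Under Assumptions 1–3, in either family and for every $m\ge1$,*
$$
r_{inf}=\sum_{k=1}^m\frac{A_k}{n^{k/2}}r^{k-1}+O_p(n^{-(m+1)/2}),\qquad
r_{np}=\sum_{k=1}^m\frac{B_k}{n^{k/2}}r^{k-1}+O_p(n^{-(m+1)/2}),
$$
*where $A_k$ and $B_k$ are $O_p(1)$ and do not involve $\psi_0$.*

*Proof.* Apply Lemma 3.1 to (7) with this $m$ in place of $2$. ∎

**Remark 2.** If Assumption 1 holds only at $\hat\theta$, replace $I$ by $\{0\}$ and $\Gamma$ by $\{\hat\theta\}$ in the proofs. Then (5) is an identity of Taylor series at $0$, with the same coefficients $c_k=O_p(n^{-k/2})$. This is the formal version of the results.

## 4. $r$ as a Series in $q$

Changing the divisor gives Theorem 5.1 of Tang and Reid (2022).

**Theorem 4.1.** *Under Assumptions 1–3, in either family there are $A,B=O_p(1)$, not involving $\psi_0$, such that*
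$$
r=q+\frac A{n^{1/2}}q^2+\frac Bnq^3+O_p(n^{-3/2}).
$$

*Proof.* We have $q=tG(t)$, with $G=e^L$ in the linear exponential family and $G=Se^{-L}$ in the location-scale family. Both $G$ and $H=R/G$ are regular and equal $1$ at $0$, and $H(t)=r/q$. Lemma 3.1 gives $(r/q-1)/q=c_1+c_2q+O_p(n^{-3/2})$. Multiply by $q^2=O_p(1)$. ∎

## 5. Examples

### 5.1 Normal Errors

Let $y_i=\psi+\sigma\epsilon_i$ with standard normal errors and $\lambda=\sigma$. Then $\hat\sigma_\psi^2=\hat\sigma^2+(\psi-\hat\psi)^2$ and $j_{\sigma\sigma}(\hat\theta_\psi)=2n/\hat\sigma_\psi^2$. Hence $\rho=\hat\sigma_{\psi_0}/\hat\sigma$ and $r^2=2n\log\rho$, so that exactly
$$
r_{np}=-r/(2n).
$$
Here $\gamma_1=0$, $\gamma_2=-2/\hat\sigma^2$ and $\hat\jmath_{\rm p}=n/\hat\sigma^2$, and Theorem 3.2 returns this value. The opposite sign of the $\gamma_2$ term would give $+r/(2n)$.

### 5.2 Two-Piece Normal Errors

This example shows that derivative bounds at $\hat\theta$ alone do not control the remainder. Keep the model of §5.1, with $\theta_0=(0,1)$, but take the continuous density $f(x)\propto\exp\{-h(x)/2\}$, where $h(x)=x^2$ for $x\le0$ and $h(x)=2x^2$ for $x>0$. With $Q(\psi)=\sum_ih(y_i-\psi)$, and omitting additive constants,
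$$
l=-n\log\sigma-\frac{Q(\psi)}{2\sigma^2},\qquad l_{\rm p}=-\frac n2\log Q .
$$
The function $Q'$ is Lipschitz, and $Q''(\psi)=2n+2\,\#\{i:y_i>\psi\}$ away from the data points.

Integration by parts gives $Eh'(\epsilon)=0$ and $Eh(\epsilon)=1$. Since $2n\le Q''\le4n$, it follows that $\hat\psi=O_p(n^{-1/2})$, and that between $0$ and $\hat\psi$ we have $Q'=O_p(n^{1/2})$ and $Q=Q(0)+O_p(1)=n+O_p(n^{1/2})$. This gives Assumption 2, and Assumption 3 at both $\hat\theta$ and $\hat\theta_{\psi_0}$. Almost surely $\hat\psi$ is not a data point, so $Q$ is quadratic near $\hat\psi$. Hence all derivatives of $l$ at $\hat\theta$ are $O_p(n)$, $\kappa_3=0$ and $\kappa_4=6/n$. The formula in Theorem 3.3 would give $r_{inf}=O_p(n^{-1})$.

However, by Chebyshev's inequality,
$$
n^{-1/2}\{Q''(0)-Q''(xn^{-1/2})\}\to2f(0)x
$$
in probability. By monotonicity the convergence is uniform for bounded $x$. Also $Q''(0)/n$ has a positive constant limit. Therefore, for a constant $c>0$ and uniformly on $I$,
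$$
w(u)=\frac{Q''(\psi_u)}{Q''(\hat\psi)}+O_p(n^{-1})=1+\frac{cu}{n^{1/2}}+o_p(n^{-1/2}).
$$
The identities (6) still hold, and give $\log(s/r)=ct/(3n^{1/2})+o_p(n^{-1/2})$. By the central limit theorem for $Q'(0)$, $t$ has a nondegenerate normal limit. So $n^{1/2}r_{inf}\to c/3\ne0$ in probability, and the expansion fails at its first term.

## 6. Additional Proof Details

**Lemma 6.1.** *Under Assumptions 1–3, $t=O_p(1)$ and the functions $w$ and $L$ in (3) are regular.*

*Proof.* Write $J=j(\hat\theta_\psi)/n$, and let primes denote total derivatives in $\psi$. Wherever $J_{\lambda\lambda}$ is positive definite, differentiating $l_\lambda(\hat\theta_\psi)=0$, $l_{\rm p}'=l_\psi(\hat\theta_\psi)$ and $g$ gives
$$
\hat\lambda_\psi'=-J_{\lambda\lambda}^{-1}J_{\lambda\psi},\qquad
j_{\rm p}/n=J_{\psi\psi}+J_{\psi\lambda}\hat\lambda_\psi',\qquad
g'=\operatorname{tr}(J_{\lambda\lambda}^{-1}J_{\lambda\lambda}'). \tag{8}
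$$
Let $\mathcal P$ be the set of polynomials, with constant coefficients, in the entries of $J_{\lambda\lambda}^{-1}$ and the partial derivatives of $l/n$ of order at least two, all evaluated at $\hat\theta_\psi$. The chain rule, the first identity in (8), and $(J_{\lambda\lambda}^{-1})'=-J_{\lambda\lambda}^{-1}J_{\lambda\lambda}'J_{\lambda\lambda}^{-1}$ show that $\mathcal P$ is closed under differentiation. It therefore contains $j_{\rm p}/n$, $g'$ and all their derivatives.

Follow $\Gamma$ from $\hat\theta$ for as long as the least eigenvalue of $J_{\lambda\lambda}$ is at least half its initial value. On this part of the arc each member of $\mathcal P$ is uniformly $O_p(1)$, by Assumptions 1 and 3. This includes the entries of $J_{\lambda\lambda}'$, so by Assumption 2 the eigenvalue changes by only $O_p(n^{-1/2})$. The reciprocal of its initial value is $O_p(1)$. With probability tending to one it therefore never falls to half that value, and the bounds hold on all of $\Gamma$.

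Finally, $1/\hat\jmath_{\rm p}$ is a diagonal entry of $j(\hat\theta)^{-1}$, so $\hat\jmath_{\rm p}/n$ and $n/\hat\jmath_{\rm p}$ are $O_p(1)$, and $t=O_p(1)$. Since $d/du=-\hat\jmath_{\rm p}^{-1/2}\,d/d\psi$, each derivative in $u$ contributes a factor $O_p(n^{-1/2})$. Together with $L(0)=0$, this shows that $w$ and $L$ are regular. ∎
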